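# Posterior Sampling at the Speed of Message Passing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diffusion samplers for high-dimensional posteriors call a posterior mean estimator at every time step. We ask whether a posterior sample really requires more passes over the data than one computation of the mean. We study the spiked matrix model and linear regression, where the squared error of Bayes approximate message passing (AMP) after $k$ passes is of order $\lambda_*^k$. Under a concavity condition on state evolution, we determine the least squared Wasserstein error of any $k$-pass sampler, up to a polynomial factor in $k$. It is $\lambda_*^k$ for continuous priors and $\lambda_*^{k/2}$ for discrete priors. To leading order, sampling therefore takes as many passes as estimation in the first case, and twice as many in the second. The condition holds above a constant signal-to-noise ratio, and at every signal-to-noise ratio for $\mathbb Z_2$-synchronization with side information.

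## 1 Introduction

Let $\theta\in\mathbb R^p$ be drawn from a prior, let $\mathcal D$ be the observed data, and let $\mu_{\mathcal D}$ be the posterior. Two basic computational tasks are to approximate the mean of $\mu_{\mathcal D}$ and to sample from it. The second is at least as hard as the first, because independent samples can be averaged.

Montanari and Wu [MW23] gave a reduction in the other direction for two standard models. Their sampler discretizes a diffusion and computes its drift by running AMP afresh at each step. For Wasserstein error $\xi\sqrt p$, the number of matrix-vector products is independent of $p$. However, their proof for discrete priors calls for $\exp(\Theta(\xi^{-2}))$ consecutive runs of AMP. A single run of $O(\log(1/\xi))$ iterations gives the mean to the same accuracy.

This suggests a question: *how many more passes over the data does a posterior sample need than the posterior mean?* We show that the answer can be determined to leading order, and that it depends on the type of prior.

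### 1.1 The diffusion process and the order of the two loops

Let $y(t)=t\theta+B'(t)$, where $B'$ is an independent Brownian motion. Let $m(t)$ and $\Sigma(t)$ be the mean and covariance of $\theta$ given $\mathcal F_t=\sigma(\mathcal D,\,y(t'):t'\le t)$. The equations of stochastic localization are
$$
\mathrm dy=m\,\mathrm dt+\mathrm dB,\qquad \mathrm dm=\Sigma\,\mathrm dB, \tag{1}
$$
where $B$ is an $\mathcal F_t$-Brownian motion, and in particular is independent of $\mathcal D$.

The sampler of [MW23] solves the first equation, with time as the outer loop and AMP as the inner loop. We solve the second equation and exchange the loops. Each pass improves the starting point $m(0)$ and all the increments of the path together. Once the passes have been made, a decomposition of the posterior converts $y(T)$, for a constant $T$, into a sample.

### 1.2 The two models, and passes over the data

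The entries of $\theta$ are i.i.d. with law $\pi$, which has unit second moment and is not a point mass. We consider two classes of priors.

- A **discrete** prior has finite support.
- A **continuous** prior has density $e^{-U}$, with $U\in C^2$, $\|U''\|_\infty<\infty$ and $\liminf_{|x|\to\infty}U''(x)>0$. It need not be log-concave.

In both models $\mathcal D=(X,y_0)$, and $\epsilon$ is a standard Gaussian vector.

**Spiked matrix model.** Here $X=\frac\beta p\theta\theta^{\mathsf T}+W$ and $y_0=s\theta+\sqrt s\,\epsilon$. The matrix $W$ is GOE with off-diagonal variance $1/p$. We assume that $s>0$ or that $\pi$ has nonzero mean.

**Linear model.** Here $y_0=X\theta+\sigma\epsilon$ with $\sigma>0$. The matrix $X\in\mathbb R^{n\times p}$ has i.i.d. $\mathsf N(0,1/p)$ entries, and $n/p\to\delta\in(0,\infty)$.

**Passes.** An algorithm knows $y_0$ and the model parameters, and has private randomness. In one *pass* it chooses a batch of $o(p)$ vectors and receives their products with $X$. In the linear model, it then chooses a second such batch and receives the products with $X^{\mathsf T}$. All other computation is unrestricted.

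Write $W_{2,p}=W_2/\sqrt p$, and let $\mu^{\rm alg}_{\mathcal D}$ be the law of the output given $\mathcal D$. Define
$$
\mathsf{Err}(k)=\inf_{k\text{-pass algorithms}}\ \limsup_{p\to\infty}\ \mathbb E\,W_{2,p}(\mu_{\mathcal D},\mu^{\rm alg}_{\mathcal D})^2 .
$$
Let $K_{\rm samp}(\xi)$ be the least $k$ with $\mathsf{Err}(k)\le\xi^2$. Define $K_{\rm est}(\xi)$ in the same way for the loss $\|\hat\theta-m(0)\|^2/p$.

**State evolution.** Let $\mathsf{mmse}(\gamma)$ be the minimum mean square error for estimating $\Theta\sim\pi$ from $H_\gamma=\gamma\Theta+\sqrt\gamma Z$, where $Z\sim\mathsf N(0,1)$. Set
$$
\text{spiked: }\ G(e)=s+\beta^2(1-e),\ \ \gamma_0=s;\qquad
\text{linear: }\ G(e)=\frac{\delta}{\sigma^2+e},\ \ \gamma_0=0 .
$$
Let $\phi=G\circ\mathsf{mmse}$. The sequence $\gamma_{k+1}=\phi(\gamma_k)$ increases strictly to the first fixed point $\gamma_*$. After $k$ passes, Bayes AMP has asymptotic risk $\mathsf{mmse}(\gamma_k)$. Put
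$$
\lambda_*=\phi'(\gamma_*),\qquad \bar\lambda=\sup_{\gamma\ge\gamma_*}\phi'(\gamma).
$$
If $\lambda_*<1$, then $\gamma_*-\gamma_k\asymp\gamma_{k+1}-\gamma_k\asymp\lambda_*^k$, since $\phi$ is $C^2$ with positive derivative.

Our sharp results use the condition
$$
\phi''(\gamma)<0\quad\text{for all }\gamma\ge\gamma_* . \tag{C}
$$
Because $\phi(\gamma)>\gamma$ for $\gamma<\gamma_*$, this condition implies $\bar\lambda=\lambda_*<1$.

### 1.3 Contributions

**The number of passes needed to sample.** Under (C), as $\xi\to0$,
$$
K_{\rm samp}(\xi)=
\begin{cases}
K_{\rm est}(\xi)+O(\log\log(1/\xi))&\text{for continuous priors,}\\
2K_{\rm est}(\xi)+O(\log\log(1/\xi))&\text{for discrete priors,}
\end{cases} \tag{2}
$$
where $K_{\rm est}(\xi)=2\log(1/\xi)/\log(1/\lambda_*)+O(1)$. We verify (C) for all large $\beta$, for all large $\delta$, and for the uniform prior on $\{\pm1\}$ at every $\beta$.

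**A sampler that attains it.** Our algorithm uses batches whose size does not depend on $p$. It converges geometrically whenever $\bar\lambda<1$. The analysis does not require the posterior mean estimator to be Lipschitz in $y$, which is the step that limits the parameter range in [MW23].

### 1.4 Notations

We write $\|\cdot\|$ for the Euclidean norm and $\operatorname{tr}=p^{-1}\operatorname{Tr}$. Angle brackets and single bars are normalized. For vectors, $\langle u,u'\rangle=u^{\mathsf T}u'/p$. For matrices, $\langle A,A'\rangle=\operatorname{tr}(A^{\mathsf T}A')$. In both cases $|\cdot|$ is the associated norm. Scalar functions act entrywise on vectors.

The tilted prior is $\pi_{h,\gamma}(\mathrm dx)\propto e^{hx-\gamma x^2/2}\pi(\mathrm dx)$. Its mean, variance and third cumulant are $F(h,\gamma)$, $V(h,\gamma)$ and $K(h,\gamma)$. We express the variance as a function of the mean by $v(F(h,\gamma),\gamma)=V(h,\gamma)$, and set $v=0$ outside the range of $F$.

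Constants $c,C>0$ depend only on the model, unless a subscript shows otherwise. The limit $p\to\infty$ is always taken first.

## 2 Further related work

Sampling by stochastic localization with an AMP drift was introduced in [EMS22] and applied to posteriors in [MW23]. For linear regression, Cui, Yu and Liu [CYL24] obtained guarantees in normalized KL divergence up to the AMP threshold. Li [Li26] samples the $\mathbb Z_2$-synchronization posterior in total variation and polynomial time for every $\beta>1$. Total variation is a stronger notion of accuracy than ours. None of these works determines the optimal number of passes.

Updating a whole trajectory in each round is the idea behind Picard samplers [ACV24, ZS24]. Anari, Das and Haqi [ADH26] obtain polylogarithmic parallel depth for Ising $p$-spin models using AMP-based means. Dogariu [Dog26] proves nearly matching bounds on rounds and batch size for sampling worst-case Gaussians in total variation. We know of no earlier result giving the optimal convergence exponent per pass for a non-Gaussian posterior.

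For estimation, the optimality of Bayes AMP at each iteration among first order methods is due to Celentano, Montanari and Wu [CMW20]; see also [MW22]. Appendix C proves the version needed for our access model. We use it as a tool for the sampling lower bounds.

The construction borrows several ideas. Simulating the second equation in (1) with an inverse TAP Hessian, and using freeness uniformly over diagonal matrices, come from potential Hessian ascent [JSS25, DLSS26]. Message passing on martingale increments comes from incremental AMP [Mon19]. The final decomposition is the Hubbard–Stratonovich transform, used in related ways in [BB19, MW24]. What is new is the recursion that runs all time steps alongside AMP, and the proof that it loses nothing in the exponent.

## 3 General sampling scheme

Both posteriors have the form
$$
\mu_{\mathcal D}(\mathrm d\theta)\propto\exp\Big\{\tfrac12\theta^{\mathsf T}\Lambda\theta+f^{\mathsf T}\theta-\tfrac{\kappa_0}2\|\theta\|^2-\psi(\theta)\Big\}\pi^{\otimes p}(\mathrm d\theta). \tag{3}
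$$
The coefficients, together with a standardized matrix $S$ and a constant $\chi$, are
$$
\begin{array}{l|cccccc}
&\Lambda&f&\kappa_0&\psi&S&\chi\\ \hline
\text{spiked}&\beta X&y_0&s+\beta^2&\frac{\beta^2p}{4}(|\theta|^2-1)^2&X&0\\
\text{linear}&-X^{\mathsf T}X/\sigma^2&X^{\mathsf T}y_0/\sigma^2&0&0&(\delta I-X^{\mathsf T}X)/\sqrt\delta&\delta^{-1/2}
\end{array}
$$

Assume $\bar\lambda<1$. For each $t\ge0$, the equation $\Gamma=t+\phi(\Gamma)$ then has a unique solution $\Gamma(t)$. Define
$$
e(t)=\mathsf{mmse}(\Gamma(t)),\quad \zeta(t)=\sqrt{-G'(e(t))},\quad \omega(t)=\sqrt{-\mathsf{mmse}'(\Gamma(t))}.
$$
Then $\lambda(t):=\phi'(\Gamma(t))=\zeta(t)^2\omega(t)^2$, and
$$
\Gamma'=\frac1{1-\lambda},\qquad -e'=\frac{\omega^2}{1-\lambda}. \tag{4}
$$

Choose a constant $\kappa$ such that $\|\Lambda\|_{\rm op}\le\bar\lambda\kappa$ with probability tending to one. For continuous priors, also require $\kappa\ge1+\|U''\|_\infty$. Set $T=2\kappa$.

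The algorithm uses normalized coordinate variances. For $x\in\mathbb R^p$, let $A=\operatorname{diag}v(x,\Gamma(t))$ and put
$$
\mathsf D_t(x)=\begin{cases}\omega(t)A/|A|&\text{if }|A|\ge\omega(t)/2,\\ \omega(t)I&\text{otherwise.}\end{cases}
$$
Let $\hat m^j$ be the Bayes AMP estimate after $j$ passes, recalled in Sections 4 and 5. Let $\mathsf p_k$ be the Taylor polynomial of order $k$ of $\sqrt{1-x^2}$ at zero.

**Algorithm 1.** *Input:* data $\mathcal D$ and integers $k,L\ge1$. Put $\Delta=T/L$ and $t_\ell=\ell\Delta$.

1. Draw independent $b_0,\dots,b_{L-1}\sim\mathsf N(0,\Delta I)$ and $g\sim\mathsf N(0,I)$. Set $u^0_\ell=a^{-1}_\ell=0$.
2. For $j=0,\dots,k$:
   - Set $x^j_0=\hat m^j$. For $\ell=0,\dots,L-1$, compute
$$D^j_\ell=\mathsf D_{t_\ell}(x^j_\ell),\qquad a^j_\ell=D^j_\ell(b_\ell+u^j_\ell),\qquad x^j_{\ell+1}=x^j_\ell+a^j_\ell .$$
   - If $j<k$, use one pass to compute $\hat m^{j+1}$ and, for every $\ell$,
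$$u^{j+1}_\ell=\zeta(t_\ell)\Big[Sa^j_\ell+\operatorname{tr}(D^j_\ell)\big(\chi u^j_\ell-\zeta(t_\ell)a^{j-1}_\ell\big)\Big].$$
3. Set $\hat y=\sum_{\ell<L}(b_\ell+\Delta x^k_\ell)$ and $\hat w=(\kappa I+\Lambda)\hat y/T+\sqrt{\kappa/2}\,\mathsf p_k(\Lambda/\kappa)g$.
4. Return independent draws $\theta^{\rm alg}_i\sim\pi_{\hat w_i+f_i,\,\kappa+\kappa_0}$.

The sweep over $\ell$ does not access $X$, and $\mathsf p_k(\Lambda/\kappa)g$ can be computed during Step 2. The algorithm therefore makes $k+1$ passes, with batches of at most $L+3$ vectors.

**Theorem 1.** *Assume $\bar\lambda<1$ and $L\ge T\bar\lambda^{-k}$. The output of Algorithm 1 satisfies*
$$
\limsup_{p\to\infty}\mathbb E\,W_{2,p}(\mu_{\mathcal D},\mu^{\rm alg}_{\mathcal D})^2\le
\begin{cases}\varepsilon_k&\text{for continuous priors,}\\ \sqrt{\varepsilon_k}&\text{for discrete priors,}\end{cases}
$$
*with $\varepsilon_k=e^{C\sqrt k}\,\bar\lambda^k$. Under (C), one can take $\varepsilon_k=(k+1)^C\lambda_*^k$.*

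The proof is in Appendix B. The following converse, proved in Appendix C, needs no condition on $\bar\lambda$.

**Theorem 2.** *Every $k$-pass estimator satisfies*
$$\liminf_{p\to\infty}\mathbb E|\hat\theta-m(0)|^2\ge\mathsf{mmse}(\gamma_k)-\mathsf{mmse}(\gamma_*),$$
*and $\mathsf{Err}(k)$ obeys the same lower bound. For discrete priors, in addition,*
$$\mathsf{Err}(k)\ge c\sqrt{\gamma_{k+1}-\gamma_k}.$$

The square root has a simple cause. Shifting the mean of a discrete coordinate by $\eta$ requires moving mass of order $\eta$ across a gap. The squared transport cost is then of order $\eta$ rather than $\eta^2$.

**Corollary 3.1.** *Assume (C). Let $\nu=1$ for continuous priors and $\nu=1/2$ for discrete priors. For all $k\ge2$,*
$$
c\,\lambda_*^{\nu k}\le\mathsf{Err}(k)\le k^C\lambda_*^{\nu k}. \tag{5}
$$
*In particular, (2) holds.*

*Proof.* Combine the two theorems with $\gamma_*-\gamma_k\asymp\gamma_{k+1}-\gamma_k\asymp\lambda_*^k$. By Lemma A.2, Bayes AMP attains the first bound of Theorem 2, which gives the formula for $K_{\rm est}$. ∎

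**Remark 3.1.** Under (C), accuracy $\xi$ costs a total of $\xi^{-2/\nu}\,\mathrm{polylog}(1/\xi)$ matrix-vector products. We do not claim that this total is optimal. When $\lambda_*<\bar\lambda<1$, the theorems give $K_{\rm samp}(\xi)=\Theta(\log(1/\xi))$ but leave the leading constant open.

## 4 Main results: Spiked matrix model

Write $e_j=\mathsf{mmse}(\gamma_j)$. Bayes AMP starts from $z^0=y_0$ and $\hat m^{-1}=0$, and iterates
$$
\hat m^j=F(z^j,\gamma_j),\qquad z^{j+1}=z^0+\beta X\hat m^j-\beta^2e_j\hat m^{j-1}. \tag{6}
$$

**Theorem 3.** *In the spiked matrix model, (2) and (5) hold in each of the following cases.*

1. *The prior is uniform on $\{\pm1\}$, and $\beta,s>0$ are arbitrary.*
2. *The prior is discrete or continuous, and $\beta\ge\beta_0(\pi,s)$.*

The proof is in Appendix D. In the first case, $\lambda_*=\beta^2\,\mathbb E\operatorname{sech}^4(\gamma_*+\sqrt{\gamma_*}Z)$.

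**Remark 4.1.** If $s=0$ and the prior is centered, state evolution stays at zero. AMP then needs the spectral initialization of [MW23], which takes a number of passes growing with $p$. We do not treat that case.

## 5 Main results: Linear model

Here Bayes AMP starts from $z^0=0$ and $r^{-1}=0$. With $\hat m^j=F(z^j,\gamma_j)$, it iterates
$$
r^j=\frac{y_0-X\hat m^j+e_jr^{j-1}}{\sigma^2+e_j},\qquad z^{j+1}=z^0+X^{\mathsf T}r^j+G(e_j)\hat m^j . \tag{7}
$$
Let $\mathsf I(\gamma)=I(\Theta;H_\gamma)$. The condition for optimality of AMP used in [MW23] is that the first stationary point of
$$\Psi_\delta(\gamma)=\mathsf I(\gamma)+\frac{\sigma^2\gamma}2-\frac\delta2\log\gamma$$
is its unique global minimum.

**Theorem 4.** *Consider the linear model with a discrete or continuous prior.*

1. *If $\delta\ge\delta_0(\pi,\sigma)$, then (2) and (5) hold.*
2. *Suppose the optimality condition holds at every $\delta'\ge\delta$, and $\lambda_*\neq1$. Then $\bar\lambda<1$, so Theorem 1 applies and $K_{\rm samp}(\xi)=\Theta(\log(1/\xi))$.*

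The proof is in Appendix D. For our priors, the second part covers the range $\delta>\delta_{\rm alg}$ conjectured in [MW23], apart from the degenerate case $\lambda_*=1$.

## Appendix A. Technical preliminaries

In Appendices A and B we assume $\bar\lambda<1$. For fixed algorithm parameters, the normalized norms of all iterates have moments bounded uniformly in $p$, and so does $\|X\|_{\rm op}$. Convergence in probability of these quantities therefore implies convergence in every $L^q$. We write $o(1)$ for such errors.

### A.1 The scalar channel

**Lemma A.1.** *Uniformly in $h\in\mathbb R$ and $\gamma\ge0$, the law $\pi_{h,\gamma}$ is sub-Gaussian about its mean, and $|K|\le CV$. The function $v$ is bounded and Lipschitz in both arguments, and $|\partial_\gamma F|\le C(1+|F|)$.*

*Proof.* The first two claims are immediate for finite support. In the continuous case, $U$ is a bounded perturbation of a strongly convex function. By the Holley–Stroock criterion, $\pi_{h,\gamma}$ has log-Sobolev constant at most $C/(1+\gamma)$. Its $j$-th centered absolute moment is therefore $O((1+\gamma)^{-j/2})$. The Cramér–Rao inequality gives $V\ge1/(\gamma+\|U''\|_\infty)$, and hence $|K|\le CV$.

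The remaining claims follow from the identities
$$
\partial_xv=\frac KV,\qquad \partial_\gamma v=\frac{K^2}{2V}-\frac12\operatorname{Var}_{\pi_{h,\gamma}}\big((\Theta-F)^2\big),\qquad \partial_\gamma F=-\frac K2-FV .
$$
For discrete priors, $v$ tends to zero at the ends of the range of $F$, so its extension is also Lipschitz. ∎

We also use the following formulas [GWSV11], in which $V$ and $K$ are evaluated at $(H_\gamma,\gamma)$:
$$
\mathsf I'=\tfrac12\mathsf{mmse},\qquad \mathsf{mmse}'=-\mathbb E V^2,\qquad \mathsf{mmse}''=\mathbb E[2V^3-K^2]. \tag{8}
$$

### A.2 The posterior mean along the path

Define
$$
M(t)=\Lambda+(G(e(t))-\kappa_0)I,\quad h(t)=y(t)+f+M(t)m(t),\quad D(t)=\operatorname{diag}v(m(t),\Gamma(t)).
$$

**Lemma A.2.** *For each fixed $t\ge0$,*
$$
\mathbb E|\theta-m(t)|^2\to e(t),\quad |m(t)-F(h(t),\Gamma(t))|\to0,\quad \operatorname{tr}D(t)\to e(t),\quad |D(t)|\to\omega(t).
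$$

*Proof.* Run (6) or (7) with $y(t)$ added to $z^0$, using the parameters $\gamma_0(t)=\gamma_0+t$ and $\gamma_{j+1}(t)=t+\phi(\gamma_j(t))$. These increase to $\Gamma(t)$. By state evolution [JM13], the empirical law of $(\theta_i,z_i^j)_{i\le p}$ converges in $W_2$, in probability, to the law of $(\Theta,H_{\gamma_j(t)})$. Thus $E_p(t):=\mathbb E|\theta-m(t)|^2$ satisfies $\limsup E_p(t)\le e(t)$.

For the reverse inequality we use an area argument, as in [DAM17]. The replica formulas of [Ree20, Corollary 1] and [BKM+19] state, in our notation, that
$$
\lim\frac1pI(\theta;\mathcal D)=\inf_{0\le x\le1}\ \sup_{\gamma\ge\gamma_0}\Big\{\mathsf I(\gamma)-\frac{\gamma x}2+\frac12\int_0^xG\Big\}.
$$
Taking $x=e(0)$ bounds this limit by $\Phi(0)$, where
$$\Phi(t)=\mathsf I(\Gamma(t))+\frac12\int_0^{e(t)}\big[G(x)-G(e(t))\big]\mathrm dx .$$
Differentiation gives $\Phi'=e/2$. Also $\Phi(t)-\mathsf I(t)\to0$ as $t\to\infty$. By the I-MMSE identity,
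$$\frac1pI(\theta;\mathcal D)+\frac12\int_0^{\bar t}E_p=\frac1pI(\theta;\mathcal D,y(\bar t))\ge\mathsf I(\bar t).$$
Hence $\limsup_p\int_0^{\bar t}(e-E_p)\le2(\Phi(\bar t)-\mathsf I(\bar t))$. Let $\bar t\to\infty$. Together with the upper bound, this gives $E_p\to e$ locally in $L^1$. Since $E_p$ is nonincreasing and $e$ is continuous, $\liminf E_p(t)\ge e(t)$ for every $t\ge0$.

By Pythagoras, $\mathbb E|\hat m^j-m(t)|^2\to\mathsf{mmse}(\gamma_j(t))-e(t)$, which vanishes as $j\to\infty$. In the linear model, the recursion for $r^j$ is a contraction, so $r^j$ approaches $(y_0-Xm(t))/\sigma^2$. In both models, $|z^j-h(t)|$ therefore vanishes as $p\to\infty$ and then $j\to\infty$. The other three claims follow from state evolution and Lemma A.1. ∎

### A.3 Freeness, uniformly over diagonal matrices

Let $\mathcal A$ be the space of diagonal $p\times p$ matrices with inner product $\langle\cdot,\cdot\rangle$. Let $\mathcal H=\bigoplus_{r\ge1}\mathcal A^{\otimes r}$, with distinguished vector $\Omega=I$. A diagonal matrix acts on $\mathcal H$ by multiplying the first factor.

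Define $\mathsf c\,\eta=I\otimes\eta$. Its adjoint satisfies $\mathsf c^*(A\otimes\eta)=\operatorname{tr}(A)\eta$ and vanishes on $\mathcal A^{\otimes1}$. Put
$$\mathsf s=\mathsf c+\mathsf c^*-\chi\,\mathsf c\mathsf c^*.$$
For a polynomial $J$ in $S$ and diagonal matrices, let $[J]\in\mathcal H$ be obtained by replacing $S$ with $\mathsf s$ and applying the result to $\Omega$.

**Lemma A.3.** *Fix bounds on the degree, the number of terms, the coefficients and the diagonal entries. Uniformly over all such polynomials,*
$$\langle J,J'\rangle=\langle[J],[J']\rangle_{\mathcal H}+o(1).$$
*In particular, the diagonal matrices may depend on $X$.*

*Proof.* If $\mathsf c^*\eta=0$, then $\mathsf s$ acts on $\eta,\mathsf c\eta,\mathsf c^2\eta,\dots$ as a Jacobi matrix with off-diagonal entries $1$ and diagonal $(0,-\chi,-\chi,\dots)$. This is the Jacobi matrix of the limiting spectral law of $S$, which is a semicircle law or a reflected and standardized Marchenko–Pastur law.

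A centered polynomial in $\mathsf s$ therefore maps such an $\eta$ into the span of $\{\mathsf c^r\eta:r\ge1\}$. A traceless diagonal matrix maps this span, and also $\Omega$, to vectors that are orthogonal to $\Omega$ and annihilated by $\mathsf c^*$. So alternating centered products have zero expectation in the state $\Omega$. That is, $\mathsf s$ is free from $\mathcal A$.

The rank-one spike changes normalized traces by $o(1)$, so we discard it. An orthogonally invariant ensemble with convergent moments is asymptotically free from bounded deterministic matrices with convergent joint moments [CŚ06]. Passing to subsequences gives the claim for every deterministic sequence of bounded diagonal matrices.

On the event that the Gaussian matrix has bounded operator norm, each normalized trace is an $O(1/p)$-Lipschitz function of the standardized entries. Extend it with the same Lipschitz constant. Gaussian concentration bounds the probability of a fixed deviation by $e^{-\Omega(p^2)}$. A net of the diagonal matrices in the supremum norm has $e^{O(p)}$ elements, and a union bound finishes the proof. ∎

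Given $\zeta$ and diagonal matrices $D^0,D^1,\dots$, define $N^0=J^{-1}=0$ and
$$
J^j=D^j(I+N^j),\qquad N^{j+1}=\zeta\big[SJ^j+\operatorname{tr}(D^j)(\chi N^j-\zeta J^{j-1})\big]. \tag{9}
$$
We claim that
$$
[N^{j+1}]=\zeta\,\mathsf c[J^j],\qquad [J^j]=\sum_{r=0}^j\zeta^r\,D^j\otimes D^{j-1}\otimes\cdots\otimes D^{j-r}. \tag{10}
$$
Suppose $[N^j]=\zeta\mathsf c[J^{j-1}]$. Then $\mathsf c^*[J^j]=\zeta\operatorname{tr}(D^j)[J^{j-1}]$, and so
$$\mathsf s[J^j]=\mathsf c[J^j]+\operatorname{tr}(D^j)\big(\zeta[J^{j-1}]-\chi[N^j]\big).$$
Substituting into (9) proves (10) by induction. The terms of the sum in (10) are mutually orthogonal.

## Appendix B. Proofs for the general sampling scheme

### B.1 Increments of the posterior mean

Let $J_R(t)$ and $N_R(t)$ be the matrices at step $R$ of (9), with $\zeta=\zeta(t)$ and every diagonal matrix equal to $D(t)$. They are $\mathcal F_t$-measurable. The next proposition says that $J_R(t)$ can replace the posterior covariance in (1).

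**Proposition B.1.** *For $0\le t<t+\Delta\le T$ and $R\ge1$,*
$$
\limsup_{p\to\infty}\mathbb E\big|m(t+\Delta)-m(t)-J_R(t)\big(B(t+\Delta)-B(t)\big)\big|^2\le C\Delta(\Delta+\bar\lambda^R).
$$

*Proof.* We first work on an interval $[t,t+\eta]$ with $\eta\le1$. Write $\delta_m,\delta_h,\delta_B$ for the increments of $m,h,B$ over it. Quantities without a time argument are evaluated at $t$.

*Step 1: a linearized equation.* By Lemma A.2 and (4),
$$
\mathbb E|\delta_m|^2\to e(t)-e(t+\eta)=\frac{\eta\,\omega^2}{1-\lambda}+O(\eta^2). \tag{11}
$$
The matrix $M(t+\eta)-M(t)$ is $O(\eta)$ times the identity. Hence $\delta_h=\delta_B+M\delta_m$ up to an error of root mean square $O(\eta)$, and $\limsup\mathbb E|\delta_h|^2\le C\eta$.

Since $\partial_hF$ and $\partial_h^2F$ are bounded, Lemmas A.1 and A.2 give
$$
\delta_m=\operatorname{diag}V(h,\Gamma)\,\delta_h+\mathrm{rem}+o(1),\qquad |\mathrm{rem}_i|\le C|\delta_{h,i}|^{3/2}+C\eta\big(1+|h_i(t+\eta)|\big).
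$$
Let $A$ be an $\mathcal F_t$-measurable matrix whose operator norm has bounded moments. Given $\mathcal F_t$, the coordinates of $A\delta_B$ are Gaussian with variance at most $\eta\|A\|_{\rm op}^2$. Hölder's inequality with exponents $4/3$ and $4$ gives
$$\limsup\mathbb E\,\big|\langle\mathrm{rem},A\delta_B\rangle\big|\le C_A\eta^{5/4}.$$
Moreover, $|\operatorname{diag}V(h,\Gamma)-D|\to0$, so $\mathbb E|(\operatorname{diag}V(h,\Gamma)-D)A\delta_B|^2\to0$. Pair the expansion with $A\delta_B$, and use the symmetry of $M$ and $D$. This yields
$$
\mathbb E\langle\delta_m,(I-MD)A\delta_B\rangle=\eta\,\mathbb E\operatorname{tr}(DA)+O_A(\eta^{5/4})+o(1). \tag{12}
$$

*Step 2: the choice of $A$.* In both models,
$$(1-\chi\zeta e)M=\zeta S-\zeta^2eI,$$
and $1-\chi\zeta e$ is bounded away from zero. Let $R'\ge R$. Since $\operatorname{tr}D\to e$, the recursion (9) gives
$$
(1-\chi\zeta e)(MJ_{R'}-N_{R'})=(N_{R'+1}-N_{R'})-\zeta^2e(J_{R'}-J_{R'-1})+o(1).
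$$
By (10), $|MJ_{R'}-N_{R'}|\le C\bar\lambda^{R'/2}+o(1)$.

Take $A=(I+N_{R'})J_R^{\mathsf T}$. Then
$$
(I-MD)A=J_R^{\mathsf T}+(N_{R'}-MJ_{R'})J_R^{\mathsf T},\qquad \operatorname{tr}(DA)=\langle J_{R'},J_R\rangle .
$$
By Cauchy–Schwarz, the second summand contributes at most $C_R\eta\bar\lambda^{R'/2}+o(1)$ to (12). By (10), both $\langle J_{R'},J_R\rangle$ and $|J_R|^2$ converge to $\omega^2\sum_{r\le R}\lambda^r$.

Since $\Sigma$ is symmetric, the Itô isometry gives $\mathbb E\langle\delta_m,J_R^{\mathsf T}\delta_B\rangle=\mathbb E\langle\delta_m,J_R\delta_B\rangle$. Expanding the square and using (11) and (12), we obtain
$$
\limsup\mathbb E|\delta_m-J_R\delta_B|^2\le\eta\big(C\bar\lambda^R+C_R\bar\lambda^{R'/2}+C_{R'}\eta^{1/4}\big). \tag{13}
$$
The constants are uniform over $t\in[0,T]$.

*Step 3: a longer interval.* We have $[J_R]=\zeta^{-1}\sum_{r\le R}(\zeta D)^{\otimes(r+1)}$ and $|\zeta D|\le\bar\lambda^{1/2}+o(1)$. Telescope each tensor power, and note that $\sum_r(r+1)\bar\lambda^{r/2}<\infty$. Since $v$, $\zeta$ and $\Gamma$ are Lipschitz,
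$$
|J_R(t')-J_R(t)|\le C\big(|m(t')-m(t)|+|t'-t|\big)+o(1),
$$
with $C$ independent of $R$. For $t'\in[t,t+\Delta]$, the limiting mean square of the right side is at most $C\Delta$.

Divide $[t,t+\Delta]$ into intervals of length $\eta$. Apply (13) on each, and replace the matrix $J_R$ at its left endpoint by $J_R(t)$. The errors are martingale differences, so their mean squares add. Let $\eta\to0$ and then $R'\to\infty$. ∎

### B.2 Convergence of the sweeps

Couple the algorithm to (1) by taking $b_\ell=B(t_{\ell+1})-B(t_\ell)$. This preserves its law given $\mathcal D$. Define
$$E_{j,\ell}=\limsup_{p\to\infty}\mathbb E|x^j_\ell-m(t_\ell)|^2.$$

**Lemma B.2.** *Under the assumptions of Theorem 1, $\max_\ell E_{k,\ell}\le\varepsilon_k$.*

*Proof.* By induction, $a^j_\ell=J^j_\ell b_\ell$. Here $J^j_\ell$ is given by (9) with $\zeta(t_\ell)$ and $D^0_\ell,\dots,D^j_\ell$, and is $\mathcal F_{t_\ell}$-measurable. The matrices $D^j_\ell$ are nonnegative and bounded, and have norm exactly $\omega(t_\ell)$.

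Let $A_0,\dots,A_r$ and $A$ be nonnegative diagonal matrices of norm $\omega$. Put $q_i=\langle A_i,A\rangle/\omega^2\in[0,1]$. Since $1-\prod q_i\le\sum(1-q_i)$,
$$
\big\|A_0\otimes\cdots\otimes A_r-A^{\otimes(r+1)}\big\|_{\mathcal H}^2\le\omega^{2r}\sum_{i=0}^r|A_i-A|^2 .
$$
Write $\lambda_\ell=\lambda(t_\ell)$. Apply this inequality to each orthogonal term of (10), using $|D(t_\ell)|\to\omega(t_\ell)$. For $j\le k$ we get
$$
|J^j_\ell-J_k(t_\ell)|^2\le\frac1{1-\lambda_\ell}\Big(\omega(t_\ell)^2\lambda_\ell^{j+1}+\sum_{i=0}^j\lambda_\ell^{j-i}|D^i_\ell-D(t_\ell)|^2\Big)+o(1). \tag{14}
$$
In both cases of the definition of $\mathsf D_t$, the triangle inequality gives
$$|\mathsf D_t(x)-D(t)|\le4\,|\operatorname{diag}v(x,\Gamma(t))-D(t)|+o(1)\le C|x-m(t)|+o(1).$$

The process $x^j_\ell-m(t_\ell)$ is a martingale in $\ell$. Its initial error is $E_{j,0}=\mathsf{mmse}(\gamma_j)-\mathsf{mmse}(\gamma_*)\le C\bar\lambda^j$. Since $\Delta\le\bar\lambda^k$, Proposition B.1 with $R=k$ and (14) imply
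$$
E_{j,\ell}\le C\bar\lambda^j+C\Delta\sum_{l<\ell}\Big(\lambda_l^j+\sum_{i=0}^j\lambda_l^{j-i}E_{i,l}\Big).
$$
For $0<z<1/\bar\lambda$, put $Y_\ell=1+\sum_{j\le k}z^jE_{j,\ell}$. Multiplying by $z^j$ and summing over $j$ gives
$$
Y_\ell\le C(k+1)+C\Delta\sum_{l<\ell}\frac{Y_l}{1-z\lambda_l}.
$$
By the discrete Gronwall inequality,
$$
E_{k,\ell}\le C(k+1)\,z^{-k}\exp\Big(C\Delta\sum_{l<L}\frac1{1-z\lambda_l}\Big).
$$

Take $z=(1-\eta)/\bar\lambda$, so that $1-z\lambda_l\ge\max(\eta,\,1-\lambda_l/\bar\lambda)$. The choice $\eta=1/(2\sqrt k)$ gives the general bound.

Under (C), we have $1-\lambda(t)/\lambda_*\ge ct$ on $[0,T]$. With $\eta=1/(2k)$, the exponent is at most
$$Ck\Delta+C\int_0^T\min(k,1/t)\,\mathrm dt\le C\log(k+1).$$
This gives the second bound. ∎

### B.3 Completing the proof of Theorem 1

We work on the event $\|\Lambda\|_{\rm op}\le\bar\lambda\kappa$, whose complement contributes $o(1)$. Put $Q=\kappa I+\Lambda\succ0$ and
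$$
w=Qy(T)/T+\sqrt{\kappa/2}\,(I-\Lambda^2/\kappa^2)^{1/2}g .
$$
Since $T=2\kappa$, we have $Q^2/T+\frac\kappa2(I-\Lambda^2/\kappa^2)=Q$. So, given $(\theta,\mathcal D)$, the vector $w$ has law $\mathsf N(Q\theta,Q)$. Its likelihood cancels the interaction in (3). The law of $\theta$ given $(\mathcal D,w)$ is
$$
\tilde\mu\propto e^{-\psi}\varpi_w,\qquad \varpi_w=\bigotimes_i\pi_{w_i+f_i,\,\kappa+\kappa_0}.
$$
Given $\mathcal D$, the posterior is the average of $\tilde\mu$, and the output law is the average of $\varpi_{\hat w}$. By joint convexity of $W_2^2$,
$$
\mathbb E\,W_{2,p}(\mu_{\mathcal D},\mu^{\rm alg}_{\mathcal D})^2\le2\,\mathbb E\,W_{2,p}(\tilde\mu,\varpi_w)^2+2\,\mathbb E\,W_{2,p}(\varpi_w,\varpi_{\hat w})^2+o(1).
$$

*The first term.* It is zero in the linear model. In the spiked model, write $\varpi=\varpi_w$ and $a=p^{-1/2}$. Form the product measure $\rho=\bigotimes_i((1-a)\tilde\mu_i+a\varpi_i)$ from the coordinate marginals. By convexity and superadditivity of relative entropy,
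$$\mathrm{KL}(\rho\|\varpi)\le(1-a)\,\mathrm{KL}(\tilde\mu\|\varpi).$$
The measure $\tilde\mu$ minimizes $\mathrm{KL}(\,\cdot\,\|\varpi)$ plus the mean of $\psi$, and $\psi\ge0$. Therefore $a\,\mathrm{KL}(\tilde\mu\|\varpi)\le\rho(\psi)$.

With $q(\theta)=|\theta|^2-1$,
$$
\rho(\psi)=\frac{\beta^2p}4\Big\{\big[(1-a)\tilde\mu(q)+a\varpi(q)\big]^2+\operatorname{Var}_\rho(q)\Big\}.
$$
Here $\mathbb E\,\tilde\mu(q)^2\le\mathbb E\,q(\theta)^2=O(1/p)$. The coordinates of $w+f$ have bounded fourth moments, because $W\theta$ is Gaussian given $\theta$. Hence $\mathbb E\,\varpi(q)^2=O(1)$ and $\mathbb E\operatorname{Var}_\rho(q)=O(1/p)$. It follows that $\mathbb E\,\mathrm{KL}(\tilde\mu\|\varpi)=O(\sqrt p)$.

By Marton's inequality for product measures, $\tilde\mu$ and $\varpi$ can be coupled so that the expected fraction of unequal coordinates is at most $\sqrt{\mathrm{KL}(\tilde\mu\|\varpi)/(2p)}$. Cauchy–Schwarz and the fourth moment bounds show that the first term tends to zero.

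*The second term.* For $|x|\le1$ we have $|\mathsf p_k(x)-\sqrt{1-x^2}|\le|x|^{k+1}$. Together with (1), (11) and Lemma B.2, this gives
$$\limsup\mathbb E|\hat w-w|^2\le C(\varepsilon_k+\Delta+\bar\lambda^{2k})\le C\varepsilon_k.$$

Let $\gamma=\kappa+\kappa_0$. For a continuous prior, $\pi_{h,\gamma}$ is $1$-strongly log-concave. Synchronous coupling of the Langevin diffusions gives $W_2(\pi_{h,\gamma},\pi_{h',\gamma})\le|h-h'|$.

For a discrete prior, the two laws are stochastically ordered and have bounded support. So
$$W_2(\pi_{h,\gamma},\pi_{h',\gamma})^2\le C|F(h,\gamma)-F(h',\gamma)|\le C|h-h'|.$$
Summing over coordinates bounds the second term by $C\varepsilon_k$ and $C\sqrt{\varepsilon_k}$ respectively. Enlarging the constant in $\varepsilon_k$ proves Theorem 1. ∎

## Appendix C. Proofs for the lower bound

### C.1 Comparison with a scalar Gaussian channel

Write $d_j=\gamma_j-\gamma_{j-1}>0$.

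**Lemma C.1.** *Fix a $k$-pass algorithm. After enlarging the probability space, there are increasing records $\mathcal T_0,\dots,\mathcal T_k$ such that $\mathcal T_j$ contains everything the algorithm knows after pass $j$. There are also $\mathcal T_j$-measurable vectors $h_j$ and a second law $\mathbb Q$ for $(\theta,\mathcal T_k)$ with the following properties.*

1. *Under $\mathbb Q$, the pairs $(\theta_i,h_{0,i})$ are i.i.d. copies of $(\Theta,H_{\gamma_0})$. Given $(\theta,\mathcal T_{j-1})$, the increment $h_j-h_{j-1}$ has law $\mathsf N(d_j\theta,d_jI)$.*
2. *Under $\mathbb Q$, the law of $\theta$ given $\mathcal T_j$ is $\bigotimes_i\pi_{h_{j,i},\gamma_j}$.*
3. *Under the true law $\mathbb P$, we have $(\log\mathrm d\mathbb P/\mathrm d\mathbb Q)_+=o_P(p)$.*

By property 3, an event of $\mathbb Q$-probability $e^{-\Omega(p)}$ has vanishing $\mathbb P$-probability. Put $\bar m_j=F(h_j,\gamma_j)$. Properties 1 and 2 and sub-Gaussian concentration then give, in $\mathbb P$-probability,
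$$
|\bar m_j|^2\to1-e_j,\qquad|\theta-\bar m_j|^2\to e_j,\qquad|\Pi(\theta-\bar m_j)|\to0, \tag{15}
$$
for every $\mathcal T_j$-measurable projector $\Pi$ of rank $o(p)$.

*Proof of Lemma C.1.* We proceed by induction on $j$, so (15) is available for earlier passes. We define each new observation under both laws and show that their conditional relative entropy is $o_P(p)$. This suffices for property 3, because the expected positive part of a log-likelihood ratio is at most the relative entropy plus one.

The record $\mathcal T_0$ consists of $y_0$ and the private randomness. In pass $j$ we add $\bar m_{j-1}$ to the vectors multiplied by $X$. We pad batches so that each adds a fixed number $o(p)$ of dimensions.

Let $P_j$ project onto the span of all vectors multiplied by $X$ up to pass $j$, with $P_0=0$. Write $P_j-P_{j-1}=OO^{\mathsf T}$, where $O$ has orthonormal columns. Since $P_j$ is $\mathcal T_{j-1}$-measurable and fixes $\bar m_{j-1}$, (15) gives
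$$|P_j\theta|^2\to1-e_{j-1}. \tag{16}$$

*Spiked model.* Set $h_0=y_0$, and let the two laws agree on $(\theta,\mathcal T_0)$. In pass $j$, reveal
$$Y=\theta\alpha^{\mathsf T}+\Xi,\qquad\alpha=\beta O^{\mathsf T}\theta/\sqrt p,$$
where $\Xi$ is a fresh standard Gaussian matrix.

This observation simulates the true answer. The block $P_j^\perp Y/\sqrt p$ has the conditional law of $P_j^\perp XO$. The matrix $(O^{\mathsf T}Y+Y^{\mathsf T}O)/(2\sqrt p)$, plus an independent copy of its noise, has the conditional law of $O^{\mathsf T}XO$. We put this extra noise in the record under both laws. The remaining block is known by symmetry.

Let $\hat\alpha$ be $O^{\mathsf T}\bar m_{j-1}$ rescaled to length $\sqrt{d_j}$, with an arbitrary direction if it is zero. Under $\mathbb Q$, use $Y=\theta\hat\alpha^{\mathsf T}+\Xi$. Set $h_j=h_{j-1}+Y\hat\alpha$. Properties 1 and 2 follow from the Gaussian likelihood.

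By (16), $\|\alpha\|^2\to d_j$. By (15), it follows that $\|\alpha-\hat\alpha\|\to0$. The conditional relative entropy is $\|\theta\|^2\|\alpha-\hat\alpha\|^2/2=o_P(p)$.

*Linear model.* Set $h_0=0$. Under $\mathbb Q$, let $y_0\sim\mathsf N(0,(\sigma^2+1)I)$ be independent of $\theta$. This costs $o_P(p)$, since $|\theta|^2\to1$.

At any stage, let $P$ and $R$ project onto the past queries to $X$ and to $X^{\mathsf T}$. Put
$$
\rho=R^\perp(y_0-XP\theta),\qquad\vartheta=P^\perp\theta/\sqrt p,\qquad\tau=\sigma^2+\|\vartheta\|^2 .
$$
Given $\theta$ and the record, the unseen block $\tilde X=\sqrt p\,R^\perp XP^\perp$ is constrained only by $\rho=\tilde X\vartheta+\sigma R^\perp\epsilon$. It is therefore Gaussian with mean $\rho\vartheta^{\mathsf T}/\tau$. In an orthonormal basis of the range of $R^\perp$, its rows are independent with covariance $P^\perp-\vartheta\vartheta^{\mathsf T}/\tau$.

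The first half of pass $j$ reveals $\tilde XO$. With $a=O^{\mathsf T}\vartheta$, this has mean $\rho a^{\mathsf T}/\tau$ and row covariance $I-aa^{\mathsf T}/\tau\succeq(\sigma^2/\tau)I$.

Under $\mathbb Q$, use the same Gaussian law with $P\theta$, $O^{\mathsf T}\theta$ and $|\theta|^2$ replaced by $P\bar m_{j-1}$, $O^{\mathsf T}\bar m_{j-1}$ and $1$. If these values do not define a nondegenerate law, use a standard Gaussian. This observation carries no information on $\theta$ under $\mathbb Q$. By (15), the substitution estimates $\rho/\sqrt p$, $a$ and $\tau$ consistently, so it costs $o_P(p)$.

Denote the updated quantities by primes. By (16), $\tau'=\tau-\|a\|^2\to\sigma^2+e_{j-1}=\delta/\gamma_j$. Since $\rho'=\rho-\tilde XOa$, the vector $\rho'/\tau'-\rho/\tau$ is conditionally Gaussian, centered, with covariance $(1/\tau'-1/\tau)R^\perp$. Thus
$$
\frac{\|\rho'\|^2}{p\tau'^2}=\frac{\|\rho\|^2}{p\tau^2}+\frac\delta{\tau'}-\frac\delta\tau+o_P(1)\to d_j . \tag{17}
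$$
For $j=1$ the limit holds because $\rho=y_0$. For $j>1$ it holds because $\|\rho\|^2=o_P(p)$, which the second half of the previous pass ensures, as we now show.

In the second half, add $\hat\rho=R^\perp(y_0-X\bar m_{j-1})$ to the batch. By (15), $\|\rho'-\hat\rho\|^2=o_P(p)$. So the residual left after this query has squared norm $o_P(p)$.

Let $O'$ be an orthonormal basis of the new queries. The answer $\tilde X'^{\mathsf T}O'$ has mean $P_j^\perp\theta\alpha^{\mathsf T}$, where $\alpha=O'^{\mathsf T}\rho'/(\sqrt p\,\tau')$. Its columns are independent with covariance $P_j^\perp-\vartheta'\vartheta'^{\mathsf T}/\tau'$. Let $\hat\alpha$ be $O'^{\mathsf T}\hat\rho$ rescaled to length $\sqrt{d_j}$. By (17), $\|\alpha-\hat\alpha\|\to0$.

Reveal
$$Y=\tilde X'^{\mathsf T}O'+P_j(\theta\hat\alpha^{\mathsf T}+\Xi),$$
with $\Xi$ fresh. Under $\mathbb Q$, use $Y=\theta\hat\alpha^{\mathsf T}+\Xi$. Set $h_j=h_{j-1}+Y\hat\alpha$. The change of mean costs $o_P(p)$. The change of covariance costs $O_P(1)$ for each of $o(p)$ columns. Properties 1 and 2 follow as before. ∎

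### C.2 Proof of Theorem 2

*Estimation.* Let $\Pi$ project onto $\hat\theta-\bar m_k$. By (15),
$$|\hat\theta-\theta|^2\ge|\Pi^\perp(\theta-\bar m_k)|^2\to e_k.$$
State evolution gives $\limsup\mathbb E|\theta-m(0)|^2\le\mathsf{mmse}(\gamma_*)$. The first claim follows from Fatou's lemma and Pythagoras.

*Sampling.* The distance $W_{2,p}$ is at least the normalized distance between the means. We may assume that the sampler has bounded error, and hence bounded normalized second moment. The average of $N$ independent runs is a $k$-pass estimator, whose mean square distance from the sampler's mean is $O(1/N)$. Apply the first claim and let $N\to\infty$.

*Discrete priors.* Round each output coordinate to the nearest atom. This increases $W_2$ by at most a factor of two. Any two atoms satisfy $|x-x'|^2\ge c|x-x'|$. Hence $W_{2,p}^2$ is at least $c/p$ times the $\ell_1$ distance between $m(0)$ and the mean of the rounded sampler. By averaging as above, it suffices to prove
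$$
\liminf\frac1p\,\mathbb E\|\hat\theta-m(0)\|_1\ge c\sqrt{d_{k+1}}
$$
for every $k$-pass estimator with bounded entries.

Run Bayes AMP alongside the estimator for $k+1$ passes, and apply Lemma C.1 to the combined algorithm. By state evolution, $|\hat m^{k+1}-\theta|^2\to e_{k+1}$. With (15), this forces $|\hat m^{k+1}-\bar m_{k+1}|\to0$.

The vector $\varsigma=\operatorname{sign}(\hat m^{k+1}-\hat\theta)$ is a function of $\mathcal D$ and the private randomness, and it is $\mathcal T_{k+1}$-measurable. Using (15) once more,
$$
\frac1p\mathbb E\|m(0)-\hat\theta\|_1\ge\mathbb E\langle m(0)-\hat\theta,\varsigma\rangle=\mathbb E\langle\theta-\hat\theta,\varsigma\rangle=\frac1p\mathbb E\|\bar m_{k+1}-\hat\theta\|_1+o(1).
$$

Under $\mathbb Q$ and given $\mathcal T_k$, the vector $\hat\theta$ is fixed, while $\bar m_{k+1}$ has independent bounded coordinates and mean $\bar m_k$. Any integrable variable $Y$ satisfies $\mathbb E|Y-x|\ge\frac12\mathbb E|Y-\mathbb EY|$ for every $x$. Let $\Upsilon$ have the $\mathbb Q$-law of $\bar m_{k+1,1}-\bar m_{k,1}$. By Hoeffding's inequality, for each $\eta>0$,
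$$\frac1p\|\bar m_{k+1}-\hat\theta\|_1\ge\frac12\mathbb E|\Upsilon|-\eta$$
outside an event of $\mathbb Q$-probability $e^{-\Omega(p)}$. The same inequality then holds with high probability under $\mathbb P$.

The variable $\Upsilon$ is the increment over $[\gamma_k,\gamma_{k+1}]$ of the scalar version of the martingale in (1). Its diffusion coefficient $V$ is bounded, so $\mathbb E\Upsilon^4\le Cd_{k+1}^2$. Also $\mathbb E\Upsilon^2=e_k-e_{k+1}\ge cd_{k+1}$. Hölder's inequality gives
$$\mathbb E|\Upsilon|\ge\frac{(\mathbb E\Upsilon^2)^{3/2}}{(\mathbb E\Upsilon^4)^{1/2}}\ge c\sqrt{d_{k+1}}.\qquad∎$$

## Appendix D. Proofs for the two models

**Lemma D.1.** *For the uniform prior on $\{\pm1\}$, we have $\mathsf{mmse}''>0$ on $(0,\infty)$. For every discrete or continuous prior, $\mathsf{mmse}''(\gamma)>0$ for large $\gamma$, and $(\mathsf{mmse}')^2=o(\mathsf{mmse}'')$ as $\gamma\to\infty$.*

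*Proof.* Let $q(u)=6\operatorname{sech}^5u-4\operatorname{sech}^3u$. Its integral over $\mathbb R$ is $\pi/4$, where $\pi$ here denotes the number. For the prior on $\{\pm1\}$, (8) gives
$$\mathsf{mmse}''(\gamma)=e^{-\gamma/2}\,\mathbb E\,q(\sqrt\gamma Z).$$
The function $q$ is positive for $|u|<u_0$ and negative for $|u|>u_0$. The density $\varphi$ of $\sqrt\gamma Z$ decreases in $|u|$. Hence $\int q\varphi\ge\varphi(u_0)\int q>0$.

For a general discrete prior, let $g$ be the smallest gap between atoms. Write the expectations as integrals over $x=H_\gamma/\gamma$, whose density is a sum of Gaussian terms, one for each atom. Multiplied by this density, both $V$ and $|2V^3-K^2|$ are at most a constant times the second largest term. Outside small fixed neighborhoods of the midpoints of the shortest gaps, their integrals are exponentially smaller than $e^{-\gamma g^2/8}$.

In each such neighborhood, change variables to half the log-odds $u$ of the two adjacent atoms. Dominated convergence, with dominating function $Ce^{-|u|}$, gives
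$$
\mathsf{mmse}\sim A_\gamma(g/2)^2\int\operatorname{sech},\qquad \mathsf{mmse}''\sim A_\gamma(g/2)^6\int q,
$$
with a common factor $A_\gamma\asymp\gamma^{-1/2}e^{-\gamma g^2/8}$. Since $|\mathsf{mmse}'|\le C\,\mathsf{mmse}$, the claim follows.

For a continuous prior, integration by parts under $\pi_{h,\gamma}$ gives
$$\gamma K=-\operatorname{Cov}\big(U'(\Theta),(\Theta-F)^2\big)=O(\gamma^{-3/2}),$$
by the moment bounds in the proof of Lemma A.1. Thus $K^2=O(\gamma^{-5})$ and $V\asymp\gamma^{-1}$, uniformly in $h$. By (8), $\mathsf{mmse}''\asymp\gamma^{-3}$ and $(\mathsf{mmse}')^2\asymp\gamma^{-4}$. ∎

**Proof of Theorem 3.** In the spiked model, $\phi''=-\beta^2\mathsf{mmse}''$. Also $\gamma_*\ge\gamma_1\to\infty$ as $\beta\to\infty$. Lemma D.1 gives (C) in both cases, and Corollary 3.1 applies. ∎

**Proof of Theorem 4.** In the linear model, $\phi''<0$ exactly when
$$(\sigma^2+\mathsf{mmse})\,\mathsf{mmse}''>2(\mathsf{mmse}')^2.$$
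Since $\gamma_*\ge\delta/(\sigma^2+1)$, the first part follows from Lemma D.1 and Corollary 3.1.

For the second part, let $r(\gamma)=\gamma(\sigma^2+\mathsf{mmse}(\gamma))$. Then $\Psi_{\delta'}'=(r-\delta')/(2\gamma)$ and $r(\gamma_*)=\delta$.

Suppose that $r(\gamma')>r(\gamma'')$ for some $\gamma_*\le\gamma'<\gamma''$. Take $\delta'=\max_{[0,\gamma'']}r\ge\delta$. The first stationary point of $\Psi_{\delta'}$ lies before $\gamma''$, and $\Psi_{\delta'}$ is strictly smaller at $\gamma''$. This contradicts the optimality condition. So $r$ is nondecreasing on $[\gamma_*,\infty)$.

Uniqueness of the minimum of $\Psi_\delta$ now gives $r>\delta$ on $(\gamma_*,\infty)$. The inequality $r'\ge0$ is equivalent to $\phi'\le\delta/r$. Hence $\phi'<1$ on $(\gamma_*,\infty)$, and $\phi'$ tends to zero at infinity. Finally, $\lambda_*\le1$ and $\lambda_*\ne1$. By continuity, $\bar\lambda<1$. ∎
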